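\documentclass[12pt]{iopart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\artanh}{\mathop{\rm artanh}\nolimits}
\begin{document}

\letter{Griffiths inequalities for the Gaussian spin glass: a strict form
on the Nishimori line and counterexamples off it}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Morita, Nishimori and Contucci proved two Griffiths inequalities for the
Gaussian Ising spin glass on the Nishimori line. We strengthen the second
one and prove a converse. On the line, the derivatives of a correlation
function with respect to two interactions of a common circuit are
comparable. The constant depends only on the size of the circuit and on
bounds for the parameters next to it. Consequently the multicritical
temperature of the Gaussian model increases strictly from the hexagonal to
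the square to the triangular lattice, and with the dimension $d\geq2$ of the
hypercubic lattice. For independent couplings with a common integrable law,
we show that averaged correlations are non-negative in all finite systems if
and only if the law is ferromagnetic, symmetric, or satisfies the Nishimori
condition. For every other law the average of a spin comes arbitrarily close
to $-1$ in suitable finite systems, with interactions among at most three
spins and no bound on the coordination number.
\end{abstract}

\section{Introduction}

Much of the rigorous theory of Ising ferromagnets rests on two inequalities
of Griffiths, Kelly and Sherman \cite{griff,ks}. When each product of spins
$S_A=\prod_{i\in A}S_i$ carries a coupling $J_A\geq0$, the pressure $P$ and
the correlation functions obey
\begin{equation}
 \frac{\partial P}{\partial J_B}\geq0\;,\qquad
 \frac{\partial}{\partial J_B}\langle S_C\rangle\geq0\;.
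 \label{GKS}
\end{equation}
We call these the first and the second inequality.

For spin glasses with centred disorder, an averaged form of the first
inequality is known \cite{gt,cg,cl}. Morita, Nishimori and Contucci
\cite{mnc} obtained both inequalities for Gaussian disorder with positive
mean, along the Nishimori line (NL) \cite{nishi}. They deduced non-strict
inequalities between the multicritical temperatures of different lattices,
and asked for extensions to other distributions and to the region off the
NL. Kitatani, who had earlier proved monotonicity under addition of $\pm J$
bonds \cite{kit94}, treated other distributions on the NL \cite{kit09}. Off
the NL, violations of monotonicity have been found numerically \cite{cuv}.
In one dimension the averaged truncated correlation can change sign, while
the direct correlation keeps its sign \cite{cu}. Some inequalities for biased
disorder at general temperature are given in \cite{oo}. To our knowledge it
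has not been determined for which distributions the Griffiths inequalities
hold, nor whether the relations between multicritical points are strict.

In this paper we first replace the lower bound zero in the second inequality
of \cite{mnc} by a fixed fraction of the derivative with respect to
{\it another} interaction on the same circuit. The fraction is uniform in
the volume and in the observable. Thus, for Gaussian disorder on the NL,
strengthening a sparse set of bonds can compensate for slightly weakening all
the others. This makes the relations between multicritical points strict.
The idea of deriving strict inequalities from a comparison of derivatives is
that of Aizenman and Grimmett \cite{ag}, developed for percolation and
ferromagnets (see also \cite{bgk}). Their comparison modifies configurations
of a graphical representation. Ours uses the algebraic dependence of a
truncated correlation on the couplings.

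We then classify the integrable laws of independent, identically distributed
couplings for which the inequalities hold in all finite systems, with
many-spin interactions allowed as in \cite{mnc}. For the second inequality
there are no cases beyond the three known ones. In particular, for Gaussian
disorder with positive mean both inequalities fail at {\it every} finite
positive temperature off the NL, above it as well as below. The
counterexamples are specially constructed systems, not regular lattices. They
use series and parallel composition of bonds, a standard device \cite{jvw}
that Pei has recently applied to prove reentrance on a decorated lattice
\cite{pei}.

Section 2 states and proves the two theorems. Section 3 gives their
consequences. Three auxiliary facts about the Gaussian distribution are
proved in the appendix.

\section{Inequalities}

A {\it system} consists of a finite set $\Omega$ of sites, with spins
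$S_i=\pm1$, and a finite family ${\cal A}$ of non-empty subsets of $\Omega$,
called interactions. A subset may occur more than once unless we say
otherwise; this covers fixed boundary conditions. The potential and the
pressure are
\begin{equation}
 U=\sum_{A\in{\cal A}}K_AS_A\;,\qquad P=[\log Z]\;,\qquad Z=\sum_S\rme^U\;.
\end{equation}
The couplings $K_A=\beta_AJ_A$ are independent random variables. We write
$[\,\cdot\,]$ for their average, $\langle\,\cdot\,\rangle$ for the thermal
average, and $\langle S_B;S_C\rangle=\langle S_BS_C\rangle-\langle
S_B\rangle\langle S_C\rangle$.

In the Gaussian model, $J_A$ has mean $J_{A0}$ and variance $\sigma_A^2$. The
NL is given by $\beta_A=x_A/\sigma_A$ and $J_{A0}=\sigma_Ax_A$ with
$x_A\geq0$. There the mean and the variance of $K_A$ are both equal to
$t_A=x_A^2$, and the second inequality of \cite{mnc} reads
\begin{equation}
 \frac{\partial}{\partial t_B}[\langle S_C\rangle]
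 =[\langle S_B;S_C\rangle^2]\geq0\;.
 \label{mnc}
\end{equation}
A {\it circuit} is a minimal non-empty subfamily $\gamma\subset{\cal A}$ such
that $\prod_{A\in\gamma}S_A=1$ identically. For pair interactions the
circuits are the cycles of the graph.

\begin{theorem}
For $0<a\leq b$ there is a constant $\lambda=\lambda(a,b)\in(0,1)$ with the
following property. In a Gaussian system on the NL, let $B$ and $B'$ belong
to a circuit $\gamma$, and put $V=\bigcup_{A\in\gamma}A$. Suppose that
\begin{equation}
 x_A\geq a\quad(A\in\gamma\setminus\{B\})\;,\qquad
 \sum_{A\in{\cal A}:\,A\ni i}x_A\leq b\quad(i\in V)\;.
 \label{hyp}
\end{equation}
Then, for every $C\subset\Omega$,
\begin{equation}
 \frac{\partial}{\partial t_B}[\langle S_C\rangle]\;\geq\;
 \lambda^{|V|}\,\frac{\partial}{\partial t_{B'}}[\langle S_C\rangle]\;.
 \label{strict}
\end{equation}
\end{theorem}

For the converse, let $\rho$ be a probability law on $\mathbb{R}$. We call it
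{\it ferromagnetic} if it is supported on $[0,\infty)$, {\it symmetric} if it
is invariant under $K\to-K$, and a {\it Nishimori law} if the measure
$\rme^{-K}\rho(\rmd K)$ is invariant under $K\to-K$. A {\it $\rho$-system} is
a system whose interactions are distinct and whose couplings all have law
$\rho$.

\begin{theorem}
Suppose that $\int|K|\,\rho(\rmd K)<\infty$, and let $\bar K$ be the mean of
$\rho$.

{\rm(a)} If $\rho$ is ferromagnetic, symmetric or a Nishimori law, then
$[\langle S_C\rangle]\geq0$ in every $\rho$-system. Adding an interaction
with law $\rho$ decreases neither $[\langle S_C\rangle]$ nor $P$.

{\rm(b)} Otherwise, for every $\varepsilon>0$ there is a $\rho$-system with
$|A|\leq3$ for all $A\in{\cal A}$, and a site $0$ in it, such that
\begin{equation}
 [\langle S_0\rangle]<-1+\varepsilon\;.
 \label{minus}
\end{equation}
In this case adding an interaction with law $\rho$ can decrease a correlation
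function. It can decrease the pressure if and only if $\bar K\neq0$.
\end{theorem}

Part (a) collects known results. Theorem 1 and part (b) are the new
statements.

\subsection*{Proof of theorem 1}

By (\ref{mnc}) we have to compare the mean squares of
$\langle S_B;S_C\rangle$ and $\langle S_{B'};S_C\rangle$. We use two
estimates from the appendix. Let $K$ be Gaussian with mean and variance
$x^2$, and let
\begin{equation}
 f(K)=f_-\rme^{-2K}+f_0+f_+\rme^{2K}
 \label{three}
\end{equation}
with real coefficients. There are positive constants $\kappa_1(b)$ and
$\kappa_2(a,b)$ such that
\begin{eqnarray}
 [f^2\rme^{4|K|}]\leq\rme^{\kappa_1x}\,[f^2\rme^{-4|K|}]
 \qquad(0\leq x\leq b)\;,\label{G1}\\
 f_-^2+f_0^2+f_+^2\leq\kappa_2\,[f^2\rme^{-4|K|}]
 \qquad(a\leq x\leq b)\;.\label{G2}
\end{eqnarray}

Write $\gamma=\{B,A_1,\dots,A_n\}$ and $s=(s_1,\dots,s_n)$ with
$s_r=S_{A_r}$. Then $S_B=s_1\cdots s_n$. By minimality of $\gamma$, no
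non-empty product of the $s_r$ is identically one. Hence $s$ is uniform on
$\{\pm1\}^n$ when the spins in $V$ are uniform. In particular $n\leq|V|$.

Let ${\cal N}$ be the family of interactions that meet $V$ and do not belong
to $\gamma$. Let $U_{\cal N}$ be their contribution to $U$, and let $U_0$ be
the contribution of the interactions disjoint from $V$. Define
\begin{eqnarray}
 R=\sum_{A\in{\cal N}}|K_A|\;,\qquad R_\gamma=\sum_{A\in\gamma}|K_A|\;,\qquad
 Z_0=\sum_S\rme^{U_0}\;,\\
 Z(s)=\sum_{S:\,s(S)=s}\rme^{U_0+U_{\cal N}}\;,\qquad
 N(s)=\sum_{S:\,s(S)=s}S_C\,\rme^{U_0+U_{\cal N}}\;.
\end{eqnarray}
Since $U_0$ contains no spin of $V$,
\begin{equation}
 Z(s)\geq2^{-n}\rme^{-R}Z_0\;,\qquad Z\leq\rme^{R+R_\gamma}Z_0\;.
 \label{Zb}
\end{equation}
We shall compare both truncated correlations with
\begin{equation}
 X=\sum_{s\sim s'}W(s,s')^2\;,\qquad W(s,s')=N(s)Z(s')-N(s')Z(s)\;.
\end{equation}
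Here the sum runs over unordered pairs that differ in exactly one coordinate.
Note that $X$ does not depend on the couplings of $\gamma$.

We first bound $\langle S_{B'};S_C\rangle$ from above. The conditional
thermal average of $S_C$ given $s$ is $\phi(s)=N(s)/Z(s)$, and $S_{B'}$ is a
function of $s$. Therefore
$|\langle S_{B'};S_C\rangle|\leq\max\phi-\min\phi$. Any two values of $s$ are
joined by at most $n$ single flips, and
$\phi(s)-\phi(s')=W(s,s')/(Z(s)Z(s'))$. The Cauchy--Schwarz inequality and
(\ref{Zb}) give
\begin{equation}
 \langle S_{B'};S_C\rangle^2\leq n\,16^n\,Z_0^{-4}\,\rme^{4R}X\;.
 \label{upper}
\end{equation}

Next we bound $\langle S_B;S_C\rangle$ from below. Writing it as a sum over
two replicas, we find
\begin{equation}
 \fl Z^2\langle S_B;S_C\rangle=2Q\;,\qquad
 Q=\sum_{s:\,S_B=1}\ \sum_{s':\,S_B=-1}W(s,s')
 \prod_{r=1}^n\rme^{K_{A_r}(s_r+s_r')}\;.
 \label{Q}
\end{equation}
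The coupling $K_B$ has cancelled, and $Q$ has the form (\ref{three}) in each
$K_{A_r}$. If $s\sim s'$, the vector $s+s'$ determines the unordered pair
$\{s,s'\}$, and exactly one member of the pair has $S_B=1$. So every term of
$X$ is the square of a separate coefficient of $Q$.

Apply (\ref{G2}) successively to $K_{A_1},\dots,K_{A_n}$. Jensen's inequality
gives $[\rme^{-4|K_B|}]\geq\rme^{-4(b+b^2)}$. Together with (\ref{Zb}) and
(\ref{Q}), this yields
\begin{equation}
 \fl [\langle S_B;S_C\rangle^2]_\gamma
 \geq Z_0^{-4}\rme^{-4R}\,[Q^2\rme^{-4R_\gamma}]_\gamma
 \geq\rme^{-4(b+b^2)}\kappa_2^{-n}\,Z_0^{-4}\,\rme^{-4R}X\;,
 \label{lower}
\end{equation}
where the subscript indicates which couplings are averaged.

It remains to reconcile the factors $\rme^{4R}$ and $\rme^{-4R}$. Each
$W(s,s')$ is a sum over two spin configurations, so it has the form
(\ref{three}) in every $K_A$ with $A\in{\cal N}$. We apply (\ref{G1}) to
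these couplings one at a time. Since $\sum_{A\in{\cal N}}x_A\leq b|V|$,
\begin{equation}
 [\rme^{4R}X]_{\cal N}\leq\rme^{\kappa_1b|V|}\,[\rme^{-4R}X]_{\cal N}\;.
 \label{swap}
\end{equation}
The factor $Z_0$ does not depend on these couplings. Combining (\ref{upper}),
(\ref{swap}) and (\ref{lower}), and averaging over the remaining couplings,
we obtain
\begin{equation}
 [\langle S_{B'};S_C\rangle^2]\leq n\,(16\kappa_2)^n\,
 \rme^{\kappa_1b|V|+4(b+b^2)}\,[\langle S_B;S_C\rangle^2]\;.
\end{equation}
As $1\leq n\leq|V|$, the prefactor is at most $\lambda^{-|V|}$ for a suitable
$\lambda(a,b)\in(0,1)$. This proves (\ref{strict}).

\subsection*{Proof of theorem 2}

Let $K$ have law $\rho$, and put $\theta=\tanh K$.

For a ferromagnetic law, part (a) follows from (\ref{GKS}) for each
realization of the couplings. For a symmetric law, gauge symmetry gives
$[\langle S_C\rangle]=0$ whenever $C\neq\emptyset$. Moreover, for any $\rho$,
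adding an interaction $B$ changes the pressure by
\begin{equation}
 \Delta P=[\log\langle\rme^{KS_B}\rangle]\geq\bar K\,[\langle S_B\rangle]\;,
 \label{dP}
\end{equation}
with thermal averages taken before the addition. Thus $\Delta P\geq0$ if
$\bar K=0$ \cite{cl}. For a Nishimori law, Kitatani's identities
(\cite{kit09}, equations (22), (25) and (44)) state that
\begin{eqnarray}
 \Delta P=[\log\cosh K]
 +\sum_{r\geq1}\frac{[\theta^{2r}\langle S_B\rangle^{2r}]}{2r(2r-1)}\;,\\
 \Delta[\langle S_C\rangle]=
 \left[\frac{\theta^2\langle S_B;S_C\rangle^2}
 {1-\theta^2\langle S_B\rangle^2}\right].
\end{eqnarray}
Both are non-negative. Starting from the system without interactions, we also
get $[\langle S_C\rangle]\geq0$. This proves (a).

We turn to (b). Let $m_*(\rho)$ be the infimum of $[\langle S_0\rangle]$ over
$\rho$-systems whose interactions contain at most three sites. We must show
that $m_*(\rho)=-1$. The first step is to build effective couplings whose law
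differs from $\rho$.

Given a non-empty set $A$ and an integer $j\geq\max(2,|A|)$, split $A$ into
disjoint sets $A_1,\dots,A_j$ with at most one site each. Introduce new spins
$u_1,\dots,u_{j-1}$, and set $u_0=u_j=1$. The {\it chain} of length $j$ on
$A$ is the potential $\sum_{r=1}^jK_rS_{A_r}u_{r-1}u_r$, where the $K_r$ are
independent with law $\rho$. Its interactions are distinct, and each has at
most three sites, at least one of them new. With $\theta_r=\tanh K_r$,
\begin{equation}
 \fl \sum_u\prod_{r=1}^j(1+\theta_rS_{A_r}u_{r-1}u_r)
 =2^{j-1}(1+\Theta S_A)\;,\qquad\Theta=\theta_1\cdots\theta_j\;.
 \label{chain}
\end{equation}
So the chain acts as a coupling $\artanh\Theta$ on $A$.

Put
\begin{equation}
 \mu_1=[\theta]\;,\qquad\mu_2=[\theta^2]\;,\qquad M=\max(|\mu_1|,\mu_2)\;.
\end{equation}
Since $\rho$ is not symmetric, $\mu_2>0$, and so $0<M<1$. Fix $c>0$ and place
$\lfloor cM^{-j}\rfloor$ independent chains of length $j$ on $A$. Their
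effective couplings add. As shown in the appendix, when $j\to\infty$ through
odd integers the sum converges in law to a Gaussian, possibly degenerate,
with
\begin{equation}
 \mbox{mean }\ c\lim_j(\mu_1/M)^j\;,\qquad
 \mbox{variance }\ c\lim_j(\mu_2/M)^j\;.
 \label{clt}
\end{equation}

Call a system {\it allowed} if its couplings are of the following two kinds.
Those of the first kind have law $\rho$ and lie on distinct sets of at most
three sites. Those of the second kind have laws (\ref{clt}), with any values
of $c$, and lie on arbitrary sets. Replace each coupling of the second kind
by its own parallel chains. The result is a $\rho$-system whose interactions
contain at most three sites. Since $\langle S_0\rangle$ is a bounded
continuous function of the couplings, letting $j\to\infty$ gives
\begin{equation}
 m_*(\rho)\leq[\langle S_0\rangle]\qquad\mbox{in every allowed system.}
 \label{allowed}
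\end{equation}

A negative mean field can be amplified. Suppose that an allowed system has no
interaction $\{0\}$, and that its effective field
$h=\artanh\langle S_0\rangle$ is integrable, with
\begin{equation}
 [h]<0\;.
 \label{neg}
\end{equation}
Join $k$ independent copies by identifying their sites $0$. The new system is
allowed and has $\langle S_0\rangle=\tanh(h_1+\dots+h_k)$. The law of large
numbers and (\ref{allowed}) then give $m_*(\rho)=-1$.

We now distinguish four cases.

\medskip\noindent{\it Case 1: $\mu_1\leq-\mu_2$.}
The law (\ref{clt}) has mean $-c$ and variance at most $c$. Use it as a field
on a single spin and let $c\to\infty$ in (\ref{allowed}).

\medskip\noindent{\it Case 2: $|\mu_1|<\mu_2$.}
The law (\ref{clt}) is centred, with variance $c$. Consider the allowed
system
\begin{equation}
 \fl U=K_1S_0S_1+K_2S_1S_2+K_3S_2S_3+K_4S_3
 +\sqrt c\,(zS_0S_2+z'S_1S_3)\;,
 \label{four}
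\end{equation}
where the $K_i$ have law $\rho$ and $z,z'$ are standard Gaussians. Only the
term $K_4S_3$ breaks the global flip symmetry, so $|h|\leq|K_4|$.

Let $\eta,\eta'$ be the signs of $z,z'$. As $c\to\infty$ the last term of
(\ref{four}) enforces $S_2=\eta S_0$ and $S_3=\eta'S_1$. Summing over $S_1$,
we get
\begin{equation}
 h\to\frac12\sum_{S_0=\pm1}S_0
 \log\cosh(K_1+\eta K_2+\eta\eta'K_3+\eta'S_0K_4)\;.
\end{equation}
For uniform $S_0$, the signs $\eta_2=\eta$, $\eta_3=\eta\eta'$ and
$\eta_4=\eta'S_0$ are independent and uniform, and their product is $S_0$. By
dominated convergence,
\begin{equation}
 [h]\to[\eta_2\eta_3\eta_4
 \log\cosh(K_1+\eta_2K_2+\eta_3K_3+\eta_4K_4)]\;.
\end{equation}
Integrating the classical formula
$\tanh v=\int_0^\infty\sin(yv)\,\rmd y/\sinh(\pi y/2)$ gives
\begin{equation}
 \log\cosh v=\int_0^\infty\frac{1-\cos yv}{y\sinh(\pi y/2)}\,\rmd y\;.
\end{equation}
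The integrand is non-negative and $K$ is integrable, so we may average under
the integral. Put $\psi(y)=[\sin yK]$. Then
$[\eta_r\rme^{\rmi y\eta_rK_r}]=\rmi\psi(y)$, and the real part of
$[\rme^{\rmi yK_1}](\rmi\psi)^3$ is $\psi^4$. Hence
\begin{equation}
 \lim_{c\to\infty}[h]
 =-\int_0^\infty\frac{\psi(y)^4}{y\sinh(\pi y/2)}\,\rmd y\;.
\end{equation}
Since $\rho$ is not symmetric, the continuous function $\psi$ is not
identically zero. Thus (\ref{neg}) holds for large $c$.

\medskip\noindent{\it Case 3: $\mu_1>\mu_2$.}
The law (\ref{clt}) is the point mass at $c$, so all non-random ferromagnetic
couplings are allowed. It suffices to find an allowed system with
$[\langle S_C\rangle]<0$ for some $C$. Indeed, add a new site $0$ and the
coupling $\artanh\alpha$ on $C\cup\{0\}$. The effective field is
$h=\artanh(\alpha\langle S_C\rangle)$, with the thermal average taken before
the addition, and it satisfies (\ref{neg}) for small $\alpha>0$.

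Suppose, on the contrary, that all averaged correlations in all allowed
systems are non-negative. We show that $\rho$ is then ferromagnetic.

Fix $j\geq2$, $k\geq1$, $0<\delta<1$ and $w>0$. Take spins $S_1,\dots,S_k$
and $\tau_1,\dots,\tau_{k+1}$ with Boltzmann weight proportional to
\begin{equation}
 \Bigl(1+w\prod_{i=1}^{k+1}(1+\tau_i)\Bigr)
 \prod_{i=1}^k(1+\delta S_i\tau_i)(1+\Theta_iS_i)\;.
 \label{switch}
\end{equation}
Here $\Theta_i$ comes from a chain of length $j$ on the site $i$. The first
factor equals $\exp(c\prod_i(1+\tau_i))$ with
$c=2^{-k-1}\log(1+2^{k+1}w)>0$, so it consists of ferromagnetic couplings.
The system is therefore allowed. Summing over the spins gives
\begin{equation}
 \langle\tau_{k+1}S_1\cdots S_k\rangle
 =\frac{w\prod_{i=1}^k(\Theta_i+\delta)}
 {1+w\prod_{i=1}^k(1+\delta\Theta_i)}\;.
\end{equation}

Denote the average of this expression by $wg(w)$. By assumption $g(w)\geq0$
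for all $w>0$. For $Y>0$ and $0<{\rm Re}\,\zeta<1$ we have
$\int_0^\infty w^{\zeta-1}(1+wY)^{-1}\rmd w=\pi Y^{-\zeta}/\sin\pi\zeta$.
Hence the Mellin transform of $g$ factorizes:
\begin{equation}
 \fl \int_0^\infty w^{\zeta-1}g(w)\,\rmd w
 =\frac{\pi}{\sin\pi\zeta}\,\varphi(\zeta)^k\;,\qquad
 \varphi(\zeta)=[(\Theta+\delta)(1+\delta\Theta)^{-\zeta}]\;.
\end{equation}
Because $g\geq0$, the modulus of the integral at $\zeta=\frac12+\rmi v$ is at
most its value at $\zeta=\frac12$. This means that
\begin{equation}
 |\varphi(1/2+\rmi v)|^k\leq\cosh(\pi v)\,|\varphi(1/2)|^k\;.
\end{equation}
Taking $k$th roots and letting $k\to\infty$, we find
$|\varphi(1/2+\rmi v)|\leq|\varphi(1/2)|$. Now put $v=y/\delta$ and let
$\delta\to0$. The result is $|[\Theta\rme^{-\rmi y\Theta}]|\leq\mu_1^j$. With
$p=\mu_1^j\in(0,1)$, and since $|\Theta|\leq1$, it follows that
\begin{equation}
 |[\Theta\sin y\Theta]|\leq\min(y,p)\qquad(y>0)\;.
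 \label{sine}
\end{equation}

For real $v$ one has $\frac\pi2|v|\leq p+v\arctan(v/p)$ and
$\arctan(v/p)=\int_0^\infty\rme^{-py}\sin(yv)\,\rmd y/y$. Averaging these
relations at $v=\Theta$ and using (\ref{sine}), we obtain
\begin{equation}
 \fl \frac\pi2\,[|\theta|]^j=\frac\pi2\,[|\Theta|]
 \leq2p+p\int_p^\infty\frac{\rme^{-py}}{y}\,\rmd y
 \leq\mu_1^j\Bigl(3+2j\log\frac1{\mu_1}\Bigr)\;.
\end{equation}
Take $j$th roots and let $j\to\infty$. This gives $[|\theta|]\leq[\theta]$,
so $\rho$ is ferromagnetic, contrary to the hypothesis of (b).

\medskip\noindent{\it Case 4: $\mu_1=\mu_2$.}
The law (\ref{clt}) has mean and variance $c$. Let $\rho_c$ be its
convolution with $\rho$. A $\rho_c$-system whose interactions contain at most
three sites is allowed, so $m_*(\rho)\leq m_*(\rho_c)$. Define
\begin{equation}
 d_r(c)=\int\tanh^{2r-1}K\,(1-\tanh K)\,\rho_c(\rmd K)\qquad(r\geq1)\;.
\end{equation}
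Differentiation in $c$ applies the operator
$\frac12\partial_K^2+\partial_K$ to the integrand. With $d_0=0$, this gives
\begin{equation}
 \fl d_r'=(r-1)(2r-1)\,d_{r-1}-(4r^2-2r+1)\,d_r+r(2r+1)\,d_{r+1}\;.
\end{equation}

If $d_1$ vanished for all $c>0$, then every $d_r$ would vanish, by induction.
Letting $c\to0$, all odd moments of $\tanh K$ under the finite measure
$(1-\tanh K)\rho(\rmd K)$ would be zero. Since $\tanh K$ is bounded, this
measure would be even. As $1-\tanh K=\rme^{-K}/\cosh K$, the law $\rho$ would
then be a Nishimori law, which is excluded.

Hence $d_1\neq0$ on an open interval. Choose $c\neq-\bar K$ in this interval.
The law $\rho_c$ has full support and non-zero mean, so it is neither
ferromagnetic nor symmetric. Its moments satisfy $\mu_1-\mu_2=d_1(c)\neq0$.
Cases 1--3 used no other properties, so they give $m_*(\rho_c)=-1$. This
completes the proof of (\ref{minus}).

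\medskip
Finally, build a system satisfying (\ref{minus}) with $\varepsilon<1$ by
adding its interactions one by one. The average $[\langle S_0\rangle]$ starts
from zero, so some addition decreases it. For the pressure, take $r$ disjoint
copies of the system, with $r=3$ if $\bar K>0$ and $r=2$ if $\bar K<0$. Add
the interaction $B$ formed by their sites $0$. As $\varepsilon\to0$ we have
$\langle S_B\rangle\to(-1)^r$ in probability. The logarithm in (\ref{dP}) is
bounded in modulus by $|K|$, so $\Delta P\to-|\bar K|<0$. If $\bar K=0$, then
(\ref{dP}) gives $\Delta P\geq0$. Theorem 2 is proved.

\section{Discussions on physical consequences}

Theorem 1 identifies the pairs of interactions for which (\ref{mnc}) is
strict. Suppose that all $x_A$ are positive. If $B$ and $B'$ lie on a common
circuit, the choice $C=B'$ gives
\begin{equation}
 \frac{\partial}{\partial t_B}[\langle S_{B'}\rangle]
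 \geq\lambda^{|V|}\,[(1-\langle S_{B'}\rangle^2)^2]>0\;.
\end{equation}
For distinct interactions on no common circuit, the derivative is zero. To
see this, recall that being equal or on a common circuit is an equivalence
relation \cite{whitney}. Every subfamily with $\prod S_A=1$ is a disjoint
union of circuits, so the variables $S_A$ of different classes are
independent for uniform spins. They remain independent under the Boltzmann
weight, which factorizes over the classes. Thus the circuit assumption in
theorem 1 cannot be dropped.

The uniformity of (\ref{strict}) lets us pass to infinite volume. Let
${\cal L}$ be an infinite connected graph of bounded degree, whose bonds
carry Gaussian couplings on the NL. Let ${\cal D}$ be a set of bonds, and put
$t_A=u$ on ${\cal D}$ and $t_A=t$ elsewhere. Denote by $m_C(t,u)$ the
thermodynamic limit of $[\langle S_C\rangle]$ with all boundary spins fixed
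to $+1$. By (\ref{mnc}), fixing further spins to $+1$ does not decrease
correlations. So this limit exists, and it is non-decreasing in $t$ and $u$
\cite{mnc}.

\begin{corollary}
Suppose that every bond outside ${\cal D}$ lies on a cycle of length at most
$\ell$ that contains a bond of ${\cal D}$. For each compact interval
$I\subset(0,\infty)$ there is $\varepsilon\in(0,1]$ such that
\begin{equation}
 m_C(t-\varepsilon v,\,u+v)\geq m_C(t,u)
 \label{trade}
\end{equation}
for all finite $C$ and all $v\geq0$ with $t,\,t-\varepsilon v,\,u,\,u+v\in I$.
\end{corollary}

For the proof, assign to each $B'\notin{\cal D}$ such a cycle and a bond of
${\cal D}$ on it. As the degree is bounded, each bond of ${\cal D}$ is
assigned at most $L$ times, for some finite $L\geq1$. Let $a=\sqrt{\min I}$,
let $b$ be $\sqrt{\max I}$ times the maximal degree, and put
$\varepsilon=\lambda(a,b)^\ell/L$.

Let $\Omega_r\supset C$ be the ball of radius $r$ about a site $o$, and
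consider $\Omega_{r+\ell}$ with fixed boundary condition. Raise $t_B$ at unit
rate on ${\cal D}$. At the same time, lower $t_{B'}$ at rate $\varepsilon$ on
the bonds $B'\notin{\cal D}$ that touch $\Omega_r$. The cycles of these bonds
lie in $\Omega_{r+\ell}$, so theorem 1 gives, all along this path,
\begin{equation}
 \varepsilon\sum_{B'}\frac{\partial}{\partial t_{B'}}[\langle S_C\rangle]
 \leq\sum_{B\in{\cal D}}\frac{\partial}{\partial t_B}[\langle S_C\rangle]\;.
\end{equation}
Hence $[\langle S_C\rangle]$ does not decrease. Stop at time $v$ and fix all
spins outside $\Omega_r$ to $+1$. We obtain
\begin{equation}
 [\langle S_C\rangle]_{\Omega_r}(t-\varepsilon v,u+v)
 \geq[\langle S_C\rangle]_{\Omega_{r+\ell}}(t,u)\;,
\end{equation}
and (\ref{trade}) follows as $r\to\infty$.

We apply this to the multicritical point, defined as in \cite{mnc} by the
onset of magnetization along the NL. Write $m=m_{\{o\}}$ and
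\begin{equation}
 t_c=\inf\{t:m(t,t)>0\}\;,\qquad t_c'=\inf\{t:m(t,0)>0\}\;.
\end{equation}
These are the thresholds with and without the bonds of ${\cal D}$. For
$\sigma_A=1$ the multicritical temperature is $T_c=t_c^{-1/2}$. Under the
assumption of corollary 3, we claim that
\begin{equation}
 0<t_c'<\infty\quad\Longrightarrow\quad t_c<t_c'\;.
 \label{gap}
\end{equation}
Take $I=[t_c'/4,2t_c']$, $u=v=t_c'/4$ and $t=t_c'+\varepsilon v/2$. The
number $t_1=t-\varepsilon v$ satisfies $u+v\leq t_1<t_c'$, and
\begin{equation}
 m(t_1,t_1)\geq m(t_1,u+v)\geq m(t,u)\geq m(t,0)>0\;.
\end{equation}
This proves (\ref{gap}).

Two standard arguments show that the thresholds of the usual lattices are
positive and finite. In the Fortuin--Kasteleyn representation \cite{newman},
given the spins, the bonds are open independently with probabilities at most
$1-\rme^{-2|K_A|}$, and $|\langle S_o\rangle|$ is at most the probability of
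an open path from $o$ to the boundary. On a graph of maximal degree $q$ this
gives $[\langle S_o\rangle]_{\Omega_r}\leq(2q[|K|])^{r+1}$, which tends to
zero for small $t$. On the hexagonal lattice, the thermal probability of a
given Peierls contour of $n$ bonds is at most
$\min(1,\rme^{-2\sum K_A})\leq\rme^{-\sum K_A}$, whose average is
$\rme^{-nt/2}$. The Peierls argument then gives order for large $t$, as in
\cite{hm}. By (\ref{mnc}) the same holds on every lattice containing the
hexagonal one.

The hexagonal lattice (HEX) is obtained from the square lattice (SQ) by
deleting one bond of each plaquette. The square lattice is obtained from the
triangular one (TR) by deleting one bond of each triangle. Deleting all bonds
of one direction splits $\mathbb{Z}^{d+1}$ into copies of $\mathbb{Z}^d$. In
each case corollary 3 applies with $\ell=4$, and (\ref{gap}) gives
\begin{equation}
 \fl T_c^{\rm HEX}<T_c^{\rm SQ}<T_c^{\rm TR}\;,\qquad
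 T_c(\mathbb{Z}^d)<T_c(\mathbb{Z}^{d+1})\quad(d\geq2)\;.
\end{equation}
Likewise the multicritical temperature of the slab
$\mathbb{Z}^2\times\{1,\dots,k\}$ increases strictly with $k$. Here one takes
for ${\cal D}$ the bonds between the top two layers. We have not attempted to
estimate the size of these gaps.

Theorem 2 answers the question of whether the inequalities of \cite{mnc}
extend off the NL for general systems. Keep $J_{A0}=\sigma_Ax_A$, but set
$\beta_A=\nu x_A/\sigma_A$ with a fixed $\nu>0$. When all $x_A$ equal $x>0$,
the couplings have mean $\nu x^2$ and variance $\nu^2x^2$. This is a
Nishimori law only for $\nu=1$. Adding an interaction amounts to raising its
parameter from $0$ to $x$. By theorem 2(b) and \cite{mnc}, each of the
inequalities
\begin{equation}
 \frac{\rmd P}{\rmd x_B}\geq0\;,\qquad
 \frac{\rmd}{\rmd x_B}[\langle S_C\rangle]\geq0
\end{equation}
therefore holds for all systems if and only if $\nu=1$. Theorem 2(b) also
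applies to the $\pm J$ model with a fraction of positive bonds strictly
between $1/2$ and $1$, at every finite positive temperature off the NL.

Below the NL, pair interactions suffice to produce negative correlations. For
both of these models, $\mu_1=[\tanh(\beta J)\tanh(\beta_{\rm N}J)]$, where
$\beta_{\rm N}$ is the inverse temperature on the NL. So $\beta>\beta_{\rm N}$
falls under case 2. The chains on the two Gaussian bonds of (\ref{four}) can
be taken to be ordinary paths. The fields $K_4$ of all the copies can be
replaced by bonds to one extra spin $S_*$. We thus obtain finite graphs with
independent, identically distributed, ferromagnetically biased bonds on which
$[\langle S_0S_*\rangle]$ is arbitrarily close to $-1$.

Above the NL our construction uses three-spin interactions, and we do not
know whether pair interactions can give negative averaged correlations there.
We also leave open the sign of averaged correlations on $\mathbb{Z}^d$ off
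the NL, and the analogue of theorem 1 for the $\pm J$ model, where two values
of $K$ do not determine the three coefficients in (\ref{G2}).

\appendix
\setcounter{section}{1}
\section*{Appendix}

Here we prove (\ref{G1}), (\ref{G2}) and (\ref{clt}). For the first two,
write $K=x^2+xz$ with $z$ a standard Gaussian.

For $x>0$ the functions $\rme^{-2K},1,\rme^{2K}$ of $z$ are linearly
independent. Hence $[f^2\rme^{-4|K|}]$ is a positive definite quadratic form
in $(f_-,f_0,f_+)$. Its smallest eigenvalue is continuous in $x$, so it is
bounded away from zero on $[a,b]$. This is (\ref{G2}).

Inequality (\ref{G1}) is trivial for $x=0$. For $x>0$ we use the basis
\begin{equation}
 1\;,\qquad\frac{\sinh2K}{2x}\;,\qquad\frac{\cosh2K-1}{2x^2}\;.
\end{equation}
By dominated convergence, these functions of $z$ depend continuously on $x$
in $L^4$, and they tend to $1,z,z^2$ as $x\to0$. Extended in this way, they
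are linearly independent for every $x\in[0,b]$. Compactness gives a constant
$D(b)$ with $[f^4]^{1/2}\leq D[f^2]$.

Normalize $f$ by $[f^2]=1$. Since $\rme^{4|K|}-1\leq4|K|\rme^{4|K|}$ and
$|K|\leq x(b+|z|)$, there is a constant $D'(b)$ such that
\begin{equation}
 [f^2\rme^{4|K|}]\leq1+D\,[(\rme^{4|K|}-1)^2]^{1/2}\leq1+D'x\;.
\end{equation}
The Cauchy--Schwarz inequality also gives
$1\leq[f^2\rme^{4|K|}]\,[f^2\rme^{-4|K|}]$. Therefore
\begin{equation}
 [f^2\rme^{4|K|}]\leq(1+D'x)^2\,[f^2\rme^{-4|K|}]\;,
\end{equation}
and (\ref{G1}) holds with $\kappa_1=2D'$.

For (\ref{clt}), let $\Theta_1,\dots,\Theta_k$ be independent copies of the
product $\Theta$ in (\ref{chain}), with $k=\lfloor cM^{-j}\rfloor$. Put
$\mu_3=[|\theta|^3]$. Since $|\theta|<1$ and $\mu_2>0$, we have
$\mu_3<\mu_2\leq M$. Thus
\begin{equation}
 \Bigl[\sum_{i=1}^k|\Theta_i|^3\Bigr]=k\mu_3^j\to0\;.
\end{equation}
As $|\artanh v-v|\leq|v|^3$ for $|v|\leq1/2$, the difference between
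$\sum_i\artanh\Theta_i$ and $\sum_i\Theta_i$ tends to zero in probability.
For fixed $y$, the characteristic function of the latter sum is
\begin{equation}
 \fl \Bigl(1+\rmi y\mu_1^j-\frac{y^2}{2}\mu_2^j+O(\mu_3^j)\Bigr)^k
 =\exp\Bigl(\rmi yc\Bigl(\frac{\mu_1}{M}\Bigr)^j
 -\frac{y^2c}{2}\Bigl(\frac{\mu_2}{M}\Bigr)^j+o(1)\Bigr)\;.
\end{equation}
Both powers converge along odd $j$, and (\ref{clt}) follows.

\end{document}
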